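\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}

\title{Parallel Scheduling under Time-Varying Budgets:\\ Mean Slowdown Is Hard to Approximate\\ Even When the Completion Order Is Known}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The computing resource available to a batch of parallel jobs often changes over time. When the budget is constant and all jobs share one concave speedup function, the SmartFill algorithm of Li, Ju, Eryilmaz and Shroff minimizes mean flow time and mean slowdown. Its authors left open the problem with time-varying budgets and job-dependent speedups, and named the unknown completion order as the obstacle.

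We show that the problem is intractable even when the order is known. Our budgets are piecewise constant and may vanish, our speedups are piecewise linear, and all numbers are written in binary. First, mean slowdown under \emph{one common} speedup function is as hard to approximate as the problem with job-dependent, time-varying speedups and any increasing, piecewise-linear, separable objective. Second, hardness holds for one fixed function, Amdahl's law on whole cores. No polynomial-time algorithm approximates mean slowdown within a constant unless $\mathrm{P}=\mathrm{NP}$, or within $2^{(\log N)^{1-\delta}}$ on inputs of length $N$ unless NP has quasi-polynomial algorithms. The same bounds hold for mean flow time with job-dependent speedups. On the positive side, mean flow time has a polynomial-time approximation scheme for any fixed number of speedup functions. Mean slowdown under a common function has one at speed $1+\eps$. For the general problem at speed $1+\eps$ with $\eps$ small, the best polynomial-time ratio lies between $\eps^{-c}$ and $1/\eps+5$ for an absolute constant $c>0$, unless $\mathrm{P}=\mathrm{NP}$.
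\end{abstract}

\section{Introduction}\label{sec:intro}

A cluster rarely offers its batch jobs a fixed number of processors. Capacity is lent to interactive services, capped by power limits, or withdrawn for maintenance. The jobs themselves see diminishing returns from parallelism, which is modeled by a concave \emph{speedup function}. A scheduler must therefore balance finishing short jobs early against using a changing resource efficiently.

For a constant budget and a common speedup function, this balance is understood. Berg \emph{et al.}~\cite{hesrpt} found the optimal policy, heSRPT, for power laws $s(\theta)=\theta^p$. Li \emph{et al.}~\cite{smartfill} treated general concave functions. Their Consistent Derivative Ratio (CDR) Rule constrains every optimal schedule, and their SmartFill algorithm combines it with the Shortest-Job-First (SJF) completion order. They then posed a general problem with time-varying budgets, job-dependent and time-varying speedups, and general objectives. They showed that the CDR Rule survives there, and identified the completion order as the missing piece.

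Results on special cases suggest that this problem should at least be approximable. With linear speedup it is scheduling on a machine of varying speed. There, weighted completion time is strongly NP-hard~\cite{hj} but has a polynomial-time approximation scheme (PTAS)~\cite{mv}. With a constant budget and job-dependent speedups it is a polytope scheduling problem, which has constant-factor algorithms~\cite{ikm,jlz}. For capped linear speedups and mean flow time, the factor is $3/2+\eps$~\cite{dks}. Job-dependent speedups have also been handled for arriving jobs in a mean-field limit~\cite{meanfield}. None of these results combines general concave speedups with a varying budget.

In this paper, we show that the combination is far harder than either part. We assume piecewise-constant budgets that may vanish, piecewise-linear speedups, separable objectives, and binary input. We make two main contributions.

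First, \emph{one speedup function is universal} (Theorem~\ref{thm:universal}). Take the model solved by SmartFill, with the mean slowdown objective, and let only the budget vary. SJF remains an optimal completion order. Nevertheless, every instance of the general problem reduces to this case with arbitrarily small loss in the approximation ratio. The reduction is guided by the CDR Rule: a varying budget can place each job, in each epoch, on its own part of the common curve.

Second, \emph{hardness holds under Amdahl's law} (Theorem~\ref{thm:amdahl}). Fix any rational serial fraction and let the number of whole cores vary over time. The input is then only a list of job sizes and a calendar of core counts. Unless $\mathrm{P}=\mathrm{NP}$, mean slowdown has no constant-factor approximation, and mean flow time has no fully polynomial scheme (FPTAS). The proof embeds an arbitrary acyclic flow network in the slopes of Amdahl's curve.

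We also prove hardness for mean flow time with job-dependent speedups (Theorem~\ref{thm:hetero}), and give algorithms for the neighboring cases (Section~\ref{sec:alg}). Table~\ref{tab:map} summarizes the results. Our use of Label Cover follows known reductions to fixed-charge flow~\cite{eks,cckk}. The new step is to simulate such flows with jobs that share one speedup function.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Speedup functions & Objective & Speed $1$ & Speed $1+\eps$\\
\hline
common power law & flow time, slowdown & FPTAS (real arithmetic) & \\
any fixed number & flow time & PTAS, no FPTAS & \\
common, even Amdahl & slowdown & Label-Cover-hard & ratio $1+\eps$\\
job-dependent & flow time, separable & Label-Cover-hard & between $\eps^{-c}$ and $1/\eps+5$\\
\hline
\end{tabular}
\caption{Approximability under time-varying budgets. The lower bounds are conditional, and ``Label-Cover-hard'' is defined in Section~\ref{sec:model}.}\label{tab:map}
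\end{table}

\section{System Model and Problem Statement}\label{sec:model}

There are $M$ jobs with sizes $x_i>0$, all present at time $0$. Time is divided into finitely many \emph{epochs}, the last of which is unbounded. Within an epoch, the budget $B(t)\ge0$ and the speedup functions $s_i(\cdot,t)$ do not change. An epoch with zero budget is an \emph{outage}. Each $s_i(\cdot,t)$ is continuous, concave, nondecreasing and piecewise linear, with $s_i(0,t)=0$. In the last epoch, $s_i(B(t),t)>0$.

A schedule chooses allocations $\theta_i(t)\ge0$ with $\sum_i\theta_i(t)\le B(t)$. Job $i$ receives service $Q_i(t)=\int_0^t s_i(\theta_i(\tau),\tau)\,d\tau$. It completes at the first time $T_i$ with $Q_i(T_i)=x_i$, and receives no resource afterwards. The general problem is
\[
\text{GEN:}\qquad \min\ J=\sum_{i=1}^M f_i(T_i),
\]
where each $f_i$ is continuous, strictly increasing and piecewise linear, with $f_i(0)=0$. Omitting the factor $1/M$, \emph{mean flow time} is $f_i(T)=T$ and \emph{mean slowdown} is $f_i(T)=T/x_i$. We write SLOW for mean slowdown with one common, time-invariant speedup function $s(\theta)$.

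All data are rational, $N$ is the input length, and $J^*$ is the optimal value. An algorithm \emph{at speed} $1+\eps$ has all service rates multiplied by $1+\eps$, and is still compared with $J^*$. We call a problem \emph{Label-Cover-hard} if both of the following hold:
\begin{itemize}
\item No polynomial-time algorithm achieves a constant ratio, unless $\mathrm{P}=\mathrm{NP}$.
\item For each $\delta\in(0,1)$, none achieves ratio $2^{(\log N)^{1-\delta}}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$.
\end{itemize}

A vector of deadlines is \emph{feasible} if some schedule meets them all. Cut time at the deadlines and the epoch boundaries. By concavity, averaging the allocations over each resulting interval loses no service. Feasibility is therefore a linear program (LP). The feasible vectors form a closed set, so an optimal schedule exists.

For $J=\sum_iw_iT_i$, a \emph{chain} is a sequence of jobs that share one function $s(\theta,t)$, with nondecreasing sizes and nonincreasing weights. The exchange argument behind the SJF property~\cite{hesrpt} does not need a constant budget.

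\begin{proposition}\label{prop:order}
For any partition of the jobs into chains, some optimal schedule completes each chain in order. In particular, SJF is an optimal completion order for SLOW.
\end{proposition}
\begin{proof}
Suppose $i$ precedes $j$ in a chain and $T_i>T_j$. By continuity, their remaining sizes are equal at some time before $T_j$. Exchanging their allocations from then on exchanges $T_i$ and $T_j$, and does not increase $J$. Finitely many exchanges sort every chain.
\end{proof}

\begin{proposition}\label{prop:grid}
In polynomial time one can find $\Lambda$ with $\Lambda/2<J^*\le M\Lambda$. For $0<\eps\le1$, put
\[
\gamma_\ell=\frac{\eps\Lambda}{2M}(1+\eps)^\ell,\qquad D_{i\ell}=f_i^{-1}(\gamma_\ell),
\]
where $\ell$ runs from $0$ to the first index with $\gamma_\ell\ge M\Lambda$. Some feasible vector $(D_{i,\ell(i)})_i$ has $\sum_i\gamma_{\ell(i)}\le(1+2\eps)J^*$.
\end{proposition}
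\begin{proof}
Let $\Lambda$ be the least integer power of two for which the deadlines $f_i^{-1}(\Lambda)$ are feasible. Its exponent is polynomially bounded in absolute value, and the bounds on $J^*$ follow from the definition. Rounding each optimal $f_i(T_i)$ up to the next $\gamma_\ell$ gives a total of at most $(1+\eps)J^*+M\gamma_0$.
\end{proof}

Section~\ref{sec:universal} reduces GEN to SLOW. Sections~\ref{sec:hetero} and~\ref{sec:amdahl} prove the lower bounds, and Section~\ref{sec:alg} gives the algorithms.

\section{One Speedup Function Is Universal}\label{sec:universal}

\begin{theorem}\label{thm:universal}
\textbf{(Universality)} Suppose SLOW has a polynomial-time algorithm with nondecreasing approximation ratio $\rho(N)$. Then, for each fixed $\eps>0$, GEN has one with ratio $(1+\eps)\rho(N^{O(1)})$.
\end{theorem}

The proof passes through a flow problem.

\subsection{Node Purchase Problem Statement}

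An instance of the \emph{Node Purchase Problem (NPP)} has nodes $1,\dots,n$. Node $i$ has a price $c_i\ge0$, a supply $b_i\ge0$ and a demand $q_i\ge0$. Every arc $(i,k)$ has $i>k$, a capacity $u_{ik}\ge0$ and a rate $g_{ik}>0$. A set $S$ of nodes is \emph{feasible} if there are flows $0\le y_{ik}\le u_{ik}$ such that
\begin{equation}\label{eq:npp}
q_i+\sum_{k<i}g_{ik}y_{ik}\ \le\ \mathbf 1\{i\in S\}\Big(b_i+\sum_{j>i}y_{ji}\Big)\qquad\text{for all }i.
\end{equation}
The set of all nodes is assumed feasible. The goal is a feasible $S$ that minimizes $c(S)=\sum_{i\in S}c_i$.

\begin{proposition}\label{prop:toflow}
For fixed $\eps\in(0,1]$, an instance of GEN can be turned in polynomial time into an instance of NPP with optimum at most $(1+2\eps)J^*$. Every feasible $S$ yields a schedule with $J\le c(S)$. If all slopes of the speedup functions are $0$ or $1$, then all rates are $1$.
\end{proposition}
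\begin{proof}
Cut time, up to the largest $D_{i\ell}$, at all $D_{i\ell}$ and all epoch boundaries. Call the pieces slots. The network has four layers, numbered so that arcs go from higher to lower nodes.
\begin{enumerate}
\item Each slot $\tau$, of length $|\tau|$ and budget $B_\tau$, has a node with supply $|\tau|B_\tau$.
\item For each job $i$ and slot $\tau$, each linear piece of $s_i$ on $[0,B_\tau]$ with slope $\kappa>0$ and width $\omega$ has a node. It is fed from $\tau$ by an arc of capacity $|\tau|\omega\kappa$ and rate $1/\kappa$.
\item Each pair $(i,\ell)$ has a node with price $\gamma_\ell$. It is fed from the pieces of job $i$ in slots that end by $D_{i\ell}$.
\item Each job $i$ has a node with demand $x_i$, fed from the nodes $(i,\ell)$.
\end{enumerate}
The arcs in items 3 and 4 have rate $1$ and capacity $x_i$. All other prices, supplies and demands are zero.

A schedule that meets the deadlines $D_{i,\ell(i)}$ gives a flow that uses no priced node other than the nodes $(i,\ell(i))$. So Proposition~\ref{prop:grid} bounds the optimum. Conversely, given $S$ and its flow, assign to each job its latest purchased deadline. In each earlier slot, give it the resource consumed by its pieces. By concavity, its service is at least the flow through those pieces, so it meets the deadline.
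\end{proof}

\subsection{Charging Prices through Outages}

We now represent node $i$ by a job $i$. Purchasing the node will mean letting the job stay for one more stage.

\begin{definition}
Let $0<\zeta\le1$. A \emph{$\zeta$-realization} of an NPP instance consists of a common speedup function, sizes $x_1,\dots,x_n$, and consecutive \emph{stages} $0,\dots,n$. Each stage is a finite list of bounded epochs, and the following hold.
\begin{itemize}
\item[(R1)] For each feasible $S$, some schedule completes every $i\in S$ by the end of stage $i$, and every $i\notin S$ by the end of stage $i-1$.
\item[(R2)] If a schedule completes all jobs by the end of stage $n$, then it serves each job $i$ in stage $i-1$. Moreover, the jobs $i$ that are unfinished at the end of stage $i-1$ form a feasible set.
\item[(R3)] $\sum_{k<i}x_k\le\zeta x_i$ for all $i$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:outage}
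From a $\zeta$-realization one can compute, in each case below, a number $A>0$ and a scheduling instance with the same jobs and speedup function.
\begin{itemize}
\item[(a)] For mean slowdown, every schedule yields a feasible $S$ with $Ac(S)\le J$. Every feasible $S$ yields a schedule with $J\le A\big(c(S)+n\zeta(1+\max_ic_i)\big)$.
\item[(b)] For mean flow time and prices in $\{0,1\}$, let $C_0=\sum_i\sum_{k<i}c_k$. Every schedule yields a feasible $S$ with $A(C_0+c(S))\le J$. Every feasible $S$ yields a schedule with $J\le A(C_0+c(S)+\frac12)$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $H$ be the total length of the stages. Insert an outage before each stage $i\ge1$, and a final outage after stage $n$. After that, the budget is $1$ forever. If a schedule leaves a job unfinished after stage $n$, let $S$ be the set of all nodes. Otherwise let $S$ be the set in (R2).

(a) Put $A=H/(\zeta x_1)$. Outage $i$ has length $Ac_ix_i$, and the final outage has length $Ax_n\sum_ic_i$. A job $i$ that waits through outage $i$ has slowdown at least $Ac_i$. A job that waits through the final outage has slowdown at least $A\sum_ic_i$. This proves the lower bound. By (R3), the schedule of (R1) has
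\[
T_i/x_i\ \le\ H/x_1+A\zeta\max_kc_k+Ac_i\mathbf 1\{i\in S\}.
\]

(b) Put $A=2nH$. Outage $i$ has length $Ac_i$, and the final outage has length $An^2\ge A(C_0+n)$. If all jobs finish by stage $n$, then (R2) gives $T_i\ge A(\sum_{k<i}c_k+c_i\mathbf 1\{i\in S\})$. The schedule of (R1) exceeds this bound by at most $H$ per job.
\end{proof}

\subsection{Constructing the Speedup Function}

In multiplier form, the CDR Rule says that a served job $i$ runs in epoch $k$ where the slope of $s$ is $\mu_k/\lambda_i$. Here $\lambda_i$ is the value of service to job $i$, and $\mu_k$ is the value of resource in epoch $k$. We take $\mu_k=\lambda_k$ and keep the ratios $\lambda_k/\lambda_i$, for $k<i$, far apart. Each pair $(i,k)$ then sees its own piece of $s$, which can encode an arc.

\begin{proposition}\label{prop:realize}
A $\zeta$-realization of any NPP instance can be computed in time polynomial in the lengths of the instance and of $\zeta$.
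\end{proposition}
\begin{proof}
For $0\le k<i\le n$, treat a missing arc $(i,k)$ as having capacity $0$ and rate $1$. Put $b_0=0$. For each $S$, the least uniform additive violation of \eqref{eq:npp} is the value of an LP. Hence we can compute $\eta\in(0,1)$, with polynomially many bits, such that $S$ is feasible whenever \eqref{eq:npp} can be met up to $\eta$ at every node. Let
\[
C=1+\sum_i(b_i+q_i)+\sum_{k<i}(1+g_{ik})u_{ik}.
\]
Choose an integer $\Gamma\ge\max\{10/\zeta,\,1+2C/\eta\}$ with $1/\Gamma<g_{ik}<\Gamma$ for all arcs. For $0\le i\le n$, put
\[
e_i=(n+1)i^2+i,\qquad \lambda_i=\Gamma^{2e_i},\qquad d_i=\Gamma^i .
\]
The differences $e_i-e_k$ with $k<i$ are distinct. Indeed, the residue modulo $n+1$ determines $i-k$, and the difference then determines $i+k$.

\emph{Construction.} The function $s$ starts with a piece of slope $1$ and width $1$. Then, in increasing order of $e_i-e_k$, it has a piece $(i,k)$ of slope $g_{ik}\lambda_k/\lambda_i$ and width $u_{ik}/(\lambda_kd_k)$. After that it is constant. The slopes decrease, so $s$ is concave. Let $\beta_{ik}$ be the right endpoint of piece $(i,k)$. Stage $k$ is one epoch of length $d_k$. The budgets and sizes are
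\[
B_k=\sum_{i>k}\beta_{ik}+\frac{b_k}{\lambda_kd_k},\qquad
x_i=\sum_{k<i}d_k\,s(\beta_{ik})+\frac{q_i}{\lambda_i}.
\]
Since $1\le s(\beta_{ik})\le2$, we have $\Gamma^{i-1}\le x_i\le5\Gamma^{i-1}$. This gives (R3).

Multiply allocations in stage $k$ by $\lambda_kd_k$, and service to job $i$ by $\lambda_i$. In these units, job $i$ converts resource into service in stage $k$ at the marginal rate $s'\lambda_i/\lambda_k$. This rate behaves as follows.
\begin{itemize}
\item For $k<i$, it equals $g_{ik}$ on piece $(i,k)$. It is at least $\Gamma$ to the left of that piece, and at most $1/\Gamma$ to the right.
\item For $k=i$, it equals $1$ on the first piece and is at most $1$ everywhere.
\item For $k>i$, it is at most $1/\Gamma$ everywhere.
\end{itemize}

\emph{Proof of} (R1). Let $y$ satisfy \eqref{eq:npp}. Give job $i$ the allocation $\beta_{ik}-y_{ik}/(\lambda_kd_k)$ in each stage $k<i$. If $i\in S$, also give it $(b_i+\sum_jy_{ji})/(\lambda_id_i)\le1$ in stage $i$. The budgets are respected, and \eqref{eq:npp} says that job $i$ receives at least $x_i$.

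\emph{Proof of} (R2). For later use we prove slightly more. Put $\xi=\eta/(2n)$, and assume only that each job $i$ receives service $x_i-\xi/\lambda_i$. Let $\theta_{ik}$ be its average allocation in stage $k$. Define the following amounts in the rescaled units.
\begin{itemize}
\item For $k<i$, let $y_{ik}$ be the unused part of piece $(i,k)$. Let $r_{ik}$ be the amount by which $\theta_{ik}$ falls short of the left endpoint of that piece, and $z_{ik}$ the amount by which it exceeds the right endpoint.
\item For $k>i$, let $z_{ik}$ be the whole allocation.
\item Let $v_i$ be the allocation of job $i$ in stage $i$, and put $v_0=0$.
\end{itemize}
All are nonnegative, and $y_{ik}\le u_{ik}$. The budget of stage $k$ and the service of job $i$ give
\begin{align}
v_k+\sum_{i\ne k}z_{ik}&\le b_k+\sum_{i>k}(y_{ik}+r_{ik}),\label{eq:A}\\
q_i+\sum_{k<i}(g_{ik}y_{ik}+\Gamma r_{ik})&\le v_i+\frac1\Gamma\sum_{k\ne i}z_{ik}+\xi.\label{eq:B}
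\end{align}
Adding all these inequalities cancels the $v_i$ and yields
\begin{equation}\label{eq:leak}
\sum r_{ik}+\frac1\Gamma\sum z_{ik}\ \le\ \frac{C}{\Gamma-1}\ \le\ \frac\eta2 .
\end{equation}
If job $i$ were not served in stage $i-1$, then $r_{i,i-1}\ge1$, contradicting \eqref{eq:leak}. Let $S$ be the set in (R2). For $i\notin S$ we have $v_i=0$. For $i\in S$ we bound $v_i$ by \eqref{eq:A}. In both cases, \eqref{eq:B} and \eqref{eq:leak} show that $y$ satisfies \eqref{eq:npp} up to $\eta/2+\xi\le\eta$. Hence $S$ is feasible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Apply Propositions~\ref{prop:toflow}, \ref{prop:realize} and~\ref{prop:outage}(a), with $\zeta$ so small that $n\zeta(1+\max_ic_i)\le\eps\Lambda/2$. A $\rho$-approximate schedule for the resulting instance of SLOW gives a feasible set of price at most $\rho(1+3\eps)J^*$. This gives a schedule for GEN of at most that cost. Rescale $\eps$.
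\end{proof}

In \cite{smartfill}, the speedup function is strictly increasing, strictly concave and continuously differentiable. Theorem~\ref{thm:universal} also holds if SLOW is posed for such functions, given as piecewise quadratics. Replace $s'$ on $[0,\max_tB(t)]$ by a continuous, positive, strictly decreasing, piecewise-linear majorant within $L^1$ distance $\xi/(\lambda_nH)$. Property (R1) survives because service only increases. Property (R2) survives because we proved it with slack $\xi$.

\section{Hardness under Job-Dependent Speedups}\label{sec:hetero}

\begin{theorem}\label{thm:hetero}
Consider mean flow time under a time-varying budget, in either of two settings:
\begin{itemize}
\item[(a)] in each epoch, each speedup function is either $\theta$ or $0$;
\item[(b)] the speedup functions are job-dependent and time-invariant.
\end{itemize}
Both problems are Label-Cover-hard. There is also an absolute constant $c>0$ such that, for every sufficiently small fixed $\eps>0$, achieving ratio $\eps^{-c}$ at speed $1+\eps$ is NP-hard.
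\end{theorem}

A Label Cover instance is a bipartite graph $(U,V,E)$ with all left degrees equal to $d_U$ and all right degrees equal to $d_V$. Each edge $e$ has a map $\pi_e:[R]\to[R]$. A labeling of the vertices satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$.

We use the following consequence of the PCP and parallel repetition theorems~\cite{almss,raz,feige}. There is a constant $c_1\in(0,1]$ such that, for every $r\ge1$, a SAT formula of size $n$ can be turned in time $n^{O(r)}$ into an instance with $R=7^r$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most an $R^{-c_1}$ fraction. Cloning all left vertices equally often preserves these properties, so we assume $|U|\ge10R|V|$.

\begin{proof}[Proof of Theorem~\ref{thm:hetero}]
Put $\eps_0=1/(20R)$.

\emph{The instance for} (a). There is a left job $(u,\ell)$ of size $d_U$ for each $u\in U$ and $\ell\in[R]$. There is a right job $(v,m)$ of size $d_V$ for each $v\in V$ and $m\in[R]$. We describe an epoch by its \emph{capacity}, which is budget times length, and by its \emph{eligible} jobs, which are those with speedup $\theta$. There are three phases, separated by outages.
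\begin{enumerate}
\item Phase 1 starts at time $0$. Each $u$ has an epoch of capacity $(R-1)d_U$, in which the jobs $(u,\cdot)$ are eligible.
\item Phase 2 starts at time $R$. Each pair $(e,m)$, with $e=(u,v)$, has an epoch of capacity $1$. The eligible jobs are $(v,m)$ and all $(u,\ell)$ with $\pi_e(\ell)=m$.
\item Phase 3 starts at time $R|U|/|V|$. It has one epoch of capacity $\sum_ix_i$, in which all jobs are eligible. Its budget and speedups then persist forever.
\end{enumerate}
Number these epochs $1,\dots,K$, let $C_k$ be their capacities, and give each length $1/K$.

\emph{The instance for} (b). Keep the jobs and the starting times of the phases. Let $\Gamma=K^2\max_kC_k/\eps_0$. Give epoch $k$ length $\Gamma^{-k}$ and budget $\Gamma^{2k}C_k$, and set
\[
s_i(\theta)=\sum_{l:\ i\text{ eligible in }l}\Gamma^{l}\min\{\Gamma^{-2l}\theta,\ C_l\}.
\]
Suppose job $i$ takes $y\le C_k$ units of the capacity of epoch $k$, meaning an average allocation of $\Gamma^{2k}y$. If it is eligible, the term $l=k$ gives it service $y$. Every other term gives at most $\max_lC_l/\Gamma$. So the instance behaves like the one for (a), except that each job may gain extra service of at most $\eps_0\le\eps_0x_i$ in phases 1 and 2. In both instances, the listed epochs of each phase last at most one time unit in total.

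\emph{Satisfiable case.} Take a labeling that satisfies all edges. In phase 1, complete all jobs of each $u$ except the one that carries its label. In phase 2, give that job all of its $d_U$ eligible epochs. The right jobs that do not carry a label keep all their epochs, and also complete in phase 2. The other $|V|$ right jobs complete in phase 3. Hence
\[
J^*\le R|U|+(|U|+R|V|)(R+1)+|V|\Big(\frac{R|U|}{|V|}+1\Big)\le5R|U|.
\]

\emph{Unsatisfiable case.} Consider a schedule at speed at most $1+\eps_0$ with $J\le\alpha R|U|$, where $0<\alpha\le R$. At most $\alpha|U|$ jobs survive phase 1, and at most $\alpha|V|$ survive phase 2. A job that completes by the end of phase 2 takes at least $(1-2\eps_0)x_i$ units of capacity in epochs where it is eligible.

Let $L(u)$ be the set of labels of the jobs of $u$ that survive phase 1. Let $L(v)$ be the set of labels of the jobs of $v$ that survive phase 2. Call $u$ \emph{good} if $|L(u)|\le10\alpha$ and none of its jobs survives phase 2. Each condition fails for at most $|U|/10$ vertices.

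Let $\phi_{em}\in[0,1]$ be the capacity of epoch $(e,m)$ taken by eligible left jobs. For $e=(u,v)$, it is positive only if $m\in\pi_e(L(u))$. The jobs of a good $u$ take at least $(R-0.1)d_U$ units, and at most $(R-1)d_U$ of these come from phase 1. Thus the pairs $(e,m)$ with a good left endpoint have total $\phi$ at least $0.8\cdot0.9\,|E|$. We discard two kinds of these pairs.
\begin{itemize}
\item Pairs with $m\notin L(v)$. For such $(v,m)$ we have $\sum_{e\ni v}\phi_{em}\le2\eps_0d_V$. These pairs total at most $0.1|E|$.
\item Pairs with $|L(v)|>100\alpha^2$. They involve at most $|E|/(100\alpha)$ edges, each with at most $10\alpha$ positive terms. These pairs also total at most $0.1|E|$.
\end{itemize}
At least $|E|/2$ pairs with $\phi_{em}>0$ remain. Each has $m\in L(v)\cap\pi_e(L(u))$ and $|L(u)||L(v)|\le1000\alpha^3$. Label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. In expectation, this satisfies at least a $1/(2000\alpha^3)$ fraction of the edges. That is impossible for $\alpha=R^{c_1/3}/13$.

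The two cases are therefore separated by a factor $R^{c_1/3}/65$. A constant $r$ gives any constant factor. Taking $r=\lceil\log n\rceil^k$ for a large constant $k$ gives $2^{(\log N)^{1-\delta}}$. For the last claim, let $R$ be the largest power of $7$ with $20R\le1/\eps$, and take $c=c_1/4$.
\end{proof}

Together with Theorem~\ref{thm:universal}, this shows that SLOW is Label-Cover-hard. That argument stores the instance in the speedup function. We next show that the function can be fixed in advance.

\section{Hardness under Amdahl's Law}\label{sec:amdahl}

Fix a rational serial fraction $a\in(0,1)$. By Amdahl's law~\cite{amdahl}, the speedup on $j$ whole cores is
\[
s_a(j)=\frac{j}{1+a(j-1)},\qquad j=0,1,2,\dots
\]
We interpolate linearly between integers, which corresponds to sharing cores over time. For $a=1/2$ this is, up to a factor $2$, the whole-core version of the regular function $\theta/(\theta+1)$ listed in \cite{smartfill}.

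\begin{theorem}\label{thm:amdahl}
\textbf{(Amdahl's Law)} Let every job have speedup $s_a$. Let the input consist of the job sizes and a piecewise-constant budget with nonnegative integer values, all in binary. Then:
\begin{itemize}
\item[(a)] Minimizing mean slowdown is Label-Cover-hard.
\item[(b)] Minimizing mean flow time is NP-hard, and has no FPTAS unless $\mathrm{P}=\mathrm{NP}$.
\end{itemize}
Both statements also hold if all allocations must be integers.
\end{theorem}

The slope of $s_a$ on $[j-1,j]$ is $1/P(j)$, where
\[
P(j)=\frac{(1+a(j-1))(1+a(j-2))}{1-a},\qquad 1=P(1)<P(2)<\cdots .
\]
Let $\mathcal P=\{P(j):j\ge1\}$. For $\lambda,\mu>0$, the maximizers of $\lambda s_a(\theta)-\mu\theta$ over $\theta\ge0$ form the interval $[j-1,j]$ if $\lambda/\mu=P(j)$. If $\lambda/\mu\notin\mathcal P$, the maximizer is a single integer. We therefore look for values $\lambda_i$ whose ratios lie in $\mathcal P$ exactly along the arcs of a network.

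\subsection{Embedding a Network in the Slopes}

\begin{proposition}\label{prop:embed}
Given a directed acyclic graph, one can compute in polynomial time a subdivision, in which every arc has an inner node, and distinct positive rationals $\lambda_i$ on its nodes, such that for $i\ne k$,
\[
\lambda_i/\lambda_k\in\mathcal P\quad\Longleftrightarrow\quad(i,k)\text{ is an arc of the subdivision.}
\]
\end{proposition}
\begin{proof}
\emph{Step 1: embedding in a hypercube.} Number the original nodes so that arcs go from higher to lower numbers. Give each original node two private coordinates. Give each arc $e$ two coordinates, $\mathrm{first}_e$ and $\mathrm{last}_e$. For an original node $v$, let $X_v$ consist of the coordinates of all nodes $w\le v$ and of all arcs whose tail is at most $v$.

Replace $e=(v,w)$ by a path from $X_v$ to $X_w$ that deletes one coordinate per step. It deletes $\mathrm{first}_e$ first, $\mathrm{last}_e$ last, and a private coordinate of $v$ next to last. For every other arc $e'$ whose coordinates it deletes, it deletes $\mathrm{last}_{e'}$ before $\mathrm{first}_{e'}$. Each node $i$ of the subdivision now has a set $X_i$.

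We claim that the sets of two distinct nodes differ in at least two coordinates, unless the nodes are consecutive on a path. This is clear for two original nodes, and for two nodes of one path. The inner nodes of $e$ are the only nodes that contain $\mathrm{last}_e$ but not $\mathrm{first}_e$. So inner nodes of different arcs $e,e'$ differ in a coordinate of $e$ and in a coordinate of $e'$.

It remains to compare the set $Y$ of an inner node of $e=(v,w)$ with the set $X_t$ of an original node. They differ in a coordinate of $e$. Suppose this is their only difference. If $X_t=Y\cup\{\mathrm{first}_e\}$, then $t\ge v$ and $X_t\subseteq X_v$, so $t=v$ and $Y$ is the first inner node. If $X_t=Y\setminus\{\mathrm{last}_e\}$, then $t<v$, so $Y$ has no private coordinate of $v$. Hence $Y$ is the last inner node and $t=w$. This proves the claim.

\emph{Step 2: choosing the numbers.} We choose a positive integer $j_l$ for each coordinate $l$, and set $\lambda_i=\prod_{l\in X_i}P(j_l)$. Then the ratio along every arc lies in $\mathcal P$. To exclude the other ratios, let $\Delta(t)=4(1-a)t+a^2$. Since
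\[
\Delta(P(j))=(2+a(2j-3))^2,
\]
a number $t$ lies outside $\mathcal P$ whenever $\Delta(t)$ is not a rational square.

Consider the following polynomials in $j$:
\begin{align*}
\Delta(P(2)P(j))&=P(2)\,(2+a(2j-3))^2-a^2(P(2)-1),\\
P(j)^2\,\Delta(1/P(j))&=P(j)\,\big(4(1-a)+a^2P(j)\big).
\end{align*}
Each has a simple root, so neither is the square of a polynomial. A rational polynomial whose values at all positive integers are rational squares is itself a square. This is a special case of Hilbert's irreducibility theorem. So there are positive integers $j',j''$, depending only on $a$, such that neither
\[
r'=\Delta(P(2)P(j'))\quad\text{nor}\quad r''=\Delta(1/P(j''))
\]
is a rational square. For $a=1/2$ one can take $j'=j''=2$, which gives $73/4$ and $11/12$.

By quadratic reciprocity and the prime number theorem for arithmetic progressions, a fixed rational nonsquare is a nonresidue modulo a positive proportion of all primes. So polynomially many such primes can be found in polynomial time. We avoid $2$ and the primes that divide a numerator or denominator of $a$, $1-a$, $P(2)$, $P(j')$, $P(j'')$, $r'$ or $r''$.

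Assign a different prime $p$ to each ordered pair $(i,k)$ of distinct nodes that is not an arc. By Step 1 there are two cases.
\begin{itemize}
\item Some $l$ lies in $X_k\setminus X_i$. Choose $p$ so that $r''$ is a nonresidue. Modulo $p$, require $j_l\equiv j''$, and require all the other integers to be $1$.
\item $X_k\subseteq X_i$, and $X_i\setminus X_k$ contains two coordinates $l,m$. Choose $p$ so that $r'$ is a nonresidue. Modulo $p$, require $j_l\equiv2$ and $j_m\equiv j'$, and require all the other integers to be $1$.
\end{itemize}
The Chinese remainder theorem gives positive integers $j_l$, with polynomially many bits, that meet all the requirements. For each such pair, $\Delta(\lambda_i/\lambda_k)$ is congruent to a nonresidue modulo its prime, so $\lambda_i/\lambda_k\notin\mathcal P$. Finally, $1\in\mathcal P$, and at least one of $(i,k)$ and $(k,i)$ is not an arc. So the $\lambda_i$ are distinct.
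\end{proof}

\subsection{A Realization with Amdahl's Law}

Consider an NPP instance with all rates $1$ and total demand $F>0$. Add a source with an arc of capacity $b_i$ to each node $i$. Add a sink with an arc of capacity $q_i$ from each node $i$. Delete the arcs of capacity zero, and apply Proposition~\ref{prop:embed}. Give each inner node $i$ the capacity $u_i$ of its arc, and give all other nodes capacity $u_i=F$. All new nodes have price zero.

Call a node set of this network feasible if it carries a source--sink flow of value $F$ within the node capacities. Excess flow in \eqref{eq:npp} can be discarded node by node, starting from the lowest. Hence the new problem has the same optimum as the old one, and its feasible sets restrict to feasible sets of the same price. The definition of a realization and Proposition~\ref{prop:outage} apply to it unchanged. Number its $n$ nodes by increasing $\lambda_i$.

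\begin{proposition}\label{prop:amdahl}
For this network, a $\zeta$-realization with speedup $s_a$ and integer budgets can be computed in polynomial time. The schedules in (R1) can be taken to have integer allocations.
\end{proposition}
\begin{proof}
\emph{Construction.} Each epoch $e$ has a length $d_e$ and a value $\mu_e$. For $k\ge1$, stage $k$ contains a \emph{node epoch} with value $\lambda_k$ and length $u_k/\lambda_k$. For $k<n$, it also contains a \emph{filler epoch}, whose length is set below. The value of this filler is slightly less than $\lambda_{k+1}$. We choose it to exceed $\lambda_k$ when $k\ge1$, and so that no ratio $\lambda_i/\mu_e$ lies in $\mathcal P$. Polynomially many bits suffice for this, because the elements of $\mathcal P$ have a common denominator.

Let $h_{ie}(\theta)=\lambda_is_a(\theta)-\mu_e\theta$. Let $\beta_{ie}$ be its largest maximizer, except that $\beta_{ie}=0$ in the node epoch of $i$. In all cases $\beta_{ie}$ is an integer maximizer, and it can be found by binary search. It vanishes from stage $i$ on, and it is at least $1$ in the filler of stage $i-1$. Set
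\[
B_e=\sum_i\beta_{ie}+\mathbf 1\{e\text{ is the node epoch of the source}\},\qquad
x_i=\sum_ed_e\,s_a(\beta_{ie})+\frac F{\lambda_i}\mathbf 1\{i\text{ is the sink}\}.
\]
The sizes $x_1,\dots,x_{i-1}$ do not depend on the length of the filler of stage $i-1$, and $x_i$ is at least that length. We set it to $1+\lceil\sum_{k<i}x_k/\zeta\rceil$, for $i=1,\dots,n$ in turn. This gives (R3). All numbers have polynomially many bits, since $s_a<1/a$.

\emph{Schedules are flows.} Let $\theta_{ie}$ be the average allocations of a schedule that completes all jobs within the stages. The extra core of the source is worth $\mu_ed_e=F$, and the extra size of the sink is also worth $F$. Therefore
\[
\sum_i\lambda_i\Big(\sum_ed_es_a(\theta_{ie})-x_i\Big)+\sum_e\mu_ed_e\Big(B_e-\sum_i\theta_{ie}\Big)
=\sum_{i,e}d_e\big(h_{ie}(\theta_{ie})-h_{ie}(\beta_{ie})\big).
\]
Every term on the left is nonnegative, and every term on the right is nonpositive. So all terms vanish, and each $\theta_{ie}$ maximizes $h_{ie}$. By Proposition~\ref{prop:embed}, this forces $\theta_{ie}=\beta_{ie}$, with two exceptions:
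\begin{itemize}
\item In the node epoch of $i$, we have $\theta_{ie}=v_i/u_i$ for some $v_i\in[0,u_i]$.
\item For an arc $(i,k)$, in the node epoch of $k$, we have $\theta_{ie}=\beta_{ie}-y_{ik}/u_k$ for some $y_{ik}\in[0,u_k]$.
\end{itemize}
The first exception adds $v_i/\lambda_i$ to the service of job $i$, and the second subtracts $y_{ik}/\lambda_i$. The vanishing of the terms on the left now reads
\begin{equation}\label{eq:flow}
v_i=F\,\mathbf 1\{i\text{ is the sink}\}+\sum_ky_{ik},\qquad
v_k=F\,\mathbf 1\{k\text{ is the source}\}+\sum_iy_{ik}.
\end{equation}
So $y$ is a flow of value $F$, with $v_i\le u_i$ units passing through node $i$. A job $i$ that completes by the end of stage $i-1$ has $v_i=0$. Each job $i$ is also served in the filler of stage $i-1$. This proves (R2).

Conversely, a flow carried by $S$ satisfies \eqref{eq:flow} and $y_{ik}\le v_k\le u_k$. The formulas above turn it into the schedule required by (R1). In each epoch, the polytope
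\[
\Big\{\theta':\ \lfloor\theta_{ie}\rfloor\le\theta'_i\le\lceil\theta_{ie}\rceil,\ \ \sum_i\theta'_i\le B_e\Big\}
\]
has integer vertices, and each $s_a(\theta'_i)$ is affine on it. Dividing the epoch among these vertices gives the same service with integer allocations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amdahl}]
(a) Start from an instance of Theorem~\ref{thm:hetero}(a). Proposition~\ref{prop:toflow}, with $\eps=1$, gives an NPP instance with all rates $1$. Apply Propositions~\ref{prop:amdahl} and~\ref{prop:outage}(a), with $n\zeta(1+\max_ic_i)\le\Lambda/2$. A $\rho$-approximation for the resulting instance gives a $4\rho$-approximation for the original one. The input grows only polynomially, so Label-Cover-hardness transfers.

(b) Vertex Cover is a case of NPP with all rates $1$. Each vertex is a node of price $1$ whose supply is its degree. Each edge is a node of price $0$ and demand $1$, fed from its endpoints by arcs of capacity $1$. Apply Propositions~\ref{prop:amdahl} and~\ref{prop:outage}(b). The value $C_0+c(S)$ is an integer of size at most $n^2$. So any schedule within a factor $1+1/(4n^2)$ of optimal yields a minimum vertex cover.
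\end{proof}

\section{Approximation Algorithms}\label{sec:alg}

The results of this section allow arbitrary piecewise-constant budgets. Theorems~\ref{thm:ptas}--\ref{thm:bicriteria} also allow time-varying speedups. They apply to $s_a$ as well. Its pieces are not listed in the input, but a violated piece is easy to find, so the LPs can be solved by the ellipsoid method. Throughout, $0<\eps\le1/2$.

\subsection{A Fixed Number of Speedup Functions}

\begin{theorem}\label{thm:ptas}
Let $J=\sum_iw_iT_i$. Suppose the jobs are partitioned into $k$ chains, and that weights within a chain differ by a factor of at most $W$. Then a schedule with $J\le(1+4\eps)J^*$ can be found in time $(MW/\eps)^{O(k/\eps)}N^{O(1)}$. In particular, mean flow time has a PTAS for any fixed number of speedup functions.
\end{theorem}
\begin{proof}
We round the remaining weight, an idea used in \cite{mv}. Take the optimal schedule of Proposition~\ref{prop:order}, and consider one chain. Let $V_j$ be the total weight of job $j$ and its successors. Group the jobs by $\lceil\log_{1+\eps}V_j\rceil$. As its deadline, give each job the completion time of the last job in its group. The weight whose deadline has not passed is always at most $1+\eps$ times the weight that is unfinished in the optimal schedule. Integrating over time, the cost grows by a factor of at most $1+\eps$.

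Next, round the deadlines up to a geometric grid of ratio $1+\eps$. It starts at $\eps\Lambda/(2Mw_{\max})$ and stops once it reaches $M\Lambda/w_{\min}$, where $w_{\max}$ and $w_{\min}$ refer to the chain. The deadlines stay feasible. Over all chains, they cost at most $((1+\eps)^2+\eps)J^*\le(1+4\eps)J^*$.

The deadlines of a chain are now a monotone map from $g$ groups to $h$ grid points, where $g,h=O(\eps^{-1}\log(MW/\eps))$. There are at most $2^{g+h}$ such maps. Try every combination of one map per chain, and keep the cheapest feasible one.
\end{proof}

For mean slowdown, $W$ is the ratio of the largest size to the smallest. So the instances of Theorem~\ref{thm:amdahl}(a) must have a superpolynomial spread of sizes.

\subsection{Mean Slowdown with Extra Speed}

\begin{theorem}\label{thm:slowdown}
For mean slowdown with a common speedup function, a schedule at speed $(1-\eps)^{-3}$ with $J\le(1+4\eps)J^*$ can be found in time $(M/\eps)^{O(1/\eps^2)}N^{O(1)}$.
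\end{theorem}
\begin{proof}
Let $W=\lceil M^2/\eps^2\rceil$ and $L=\lceil1/\eps\rceil$. Group the jobs into blocks by $\lfloor\log_Wx_i\rfloor$, and number the nonempty blocks consecutively. Each block is a chain, so the previous proof gives it $(M/\eps)^{O(1/\eps)}$ candidate deadline vectors. By dynamic programming, find the cheapest choice in which every set of at most $L$ consecutive blocks is feasible on its own. It costs at most $(1+4\eps)J^*$. We show that it is feasible at the stated speed, using a shifting argument~\cite{hm}.

Fix $h$, and delete the blocks whose number is $h$ modulo $L$. The other blocks form runs, and sizes in different runs differ by a factor of at least $W$. Take a feasible schedule for each run. Call job $i$ \emph{heavy} at time $t$ if $\theta_i(t)>\eps B(t)/M$. By concavity, the integral of $s(B(t),t)$ over the heavy times of $i$ is at most $Mx_i/\eps$.

Combine the runs as follows. Keep all allocations of jobs that are not heavy. At each time, serve heavy jobs only from the lowest run that has one, and multiply their allocations by $1-\eps$. This respects the budget. The service that job $j$ loses to lower runs is at most $M\cdot(M/\eps)\cdot x_j/W\le\eps x_j$. So it receives at least $(1-\eps)^2x_j$ by its deadline.

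Finally, average these schedules over the $L$ values of $h$. Each job is deleted once. By concavity, it receives at least $(1-\eps)^3x_j$ by its deadline.
\end{proof}

\subsection{The General Problem with Extra Speed}

Standard threshold rounding~\cite{psw,skutella} matches Theorem~\ref{thm:hetero} up to the exponent of $\eps$.

\begin{theorem}\label{thm:bicriteria}
For GEN, a schedule at speed $1+\eps$ with $J\le(1/\eps+5)J^*$ can be found in time polynomial in $N$ and $1/\eps$.
\end{theorem}
\begin{proof}
Use the slots of Proposition~\ref{prop:toflow}. Over allocations that respect the budgets, and variables $z_{i\ell}\ge0$, minimize $\sum_{i,\ell}\gamma_\ell z_{i\ell}$ subject to
\[
\sum_\ell z_{i\ell}=1,\qquad Q_i(D_{i\ell})\ge x_i\sum_{m\le\ell}z_{im}.
\]
This is an LP, and its value is at most $(1+2\eps)J^*$ by Proposition~\ref{prop:grid}. Let $\ell(i)$ be the first index with $\sum_{m\le\ell(i)}z_{im}\ge1/(1+\eps)$. At speed $1+\eps$, job $i$ completes by $D_{i,\ell(i)}$. The mass of $z_{i\cdot}$ from $\ell(i)$ on is at least $\eps/(1+\eps)$, so $\gamma_{\ell(i)}\le(1+1/\eps)\sum_\ell\gamma_\ell z_{i\ell}$. Finally, $(1+1/\eps)(1+2\eps)\le1/\eps+5$.
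\end{proof}

\subsection{Special Case: $s(\theta)=\theta^p$}

The speedup family of heSRPT escapes the hardness of Theorem~\ref{thm:amdahl}(a). The reason is that power-law jobs can be aggregated, as observed by Prasanna and Musicus~\cite{pm}.

\begin{proposition}
Let $s(\theta)=\theta^p$ with fixed $p\in(0,1)$, let $J=\sum_iw_iT_i$, and let the jobs form one chain. A schedule with $J\le(1+3\eps)J^*$ can be found with a number of exact real operations, including powers, that is polynomial in $N$ and $1/\eps$.
\end{proposition}
\begin{proof}
Fix deadlines $0=D_0\le D_1\le\dots\le D_M$ in chain order. Let $Z_i$ be the largest value of $\int_0^{D_i}\beta(t)^p\,dt$, where $\beta$ is the budget left over by a schedule that meets the deadlines of jobs $1,\dots,i$. For $0\le\theta\le\beta$, the reverse Minkowski inequality gives $\|\theta\|_p+\|\beta-\theta\|_p\le\|\beta\|_p$, with equality when $\theta$ is proportional to $\beta$. Hence $Z_0=0$ and
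\[
Y_i=Z_{i-1}+\int_{D_{i-1}}^{D_i}B(t)^p\,dt,\qquad Z_i=\big(Y_i^{1/p}-x_i^{1/p}\big)^p .
\]
The deadlines are feasible exactly when $Y_i\ge x_i$ for all $i$. This test replaces the LP in Proposition~\ref{prop:grid}.

Round the sorted optimal completion times up to the common grid of all $D_{j\ell}$. They stay sorted and cost at most $(1+2\eps)J^*$. Rounding each $w_iD_i$ up to a multiple of $\gamma_0$ adds at most $\eps J^*$. For each triple consisting of $i$, a grid point $D_i$, and a rounded total cost of at most $3M\Lambda$, store the largest attainable $Z_i$. There are polynomially many triples. Since $Z_i$ increases with $Z_{i-1}$, dynamic programming finds the cheapest feasible vector.
\end{proof}

\section{Discussion: Remaining Questions}

Our reductions use outages and exponentially large numbers. For a common speedup function, they also depend on exact feasibility. Theorems~\ref{thm:ptas} and~\ref{thm:slowdown} show that a wide spread of sizes and exact feasibility are both necessary for the hardness of mean slowdown. With job-dependent speedups, the hardness holds for unit weights and survives a small constant increase in speed.

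Three questions remain open. At speed $1$, the only general upper bound that we have for GEN is the factor $2M$ from Proposition~\ref{prop:grid}, and we do not know the true ratio. At speed $1+\eps$, we do not know the exact exponent of $1/\eps$. Finally, Theorem~\ref{thm:amdahl} uses the linear pieces created by whole cores, while the smooth functions of Section~\ref{sec:universal} depend on the instance. We do not know whether a natural fixed smooth function, such as $\ln(1+\theta)$, is also hard.

\section{Conclusion}

We studied the general scheduling problem of \cite{smartfill} for separable objectives and piecewise-constant budgets. For mean slowdown, knowing the completion order does not make it tractable. One common speedup function captures the whole problem, and Amdahl's law on whole cores already makes it Label-Cover-hard. Near-optimal schedules can still be found in polynomial time for mean flow time with a fixed number of speedup functions, and for mean slowdown with a common function and slightly more speed.

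\end{document}
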